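\documentclass[12pt]{article}

\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{\Large Exact MAP Inference by Tracing Fractional Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing
\maketitle

\begin{abstract}
MAP inference is NP-hard, but Lindgren, Dimakis, and Klivans showed that branch-and-bound solves it in polynomial time when only polynomially many fractional vertices of the LP relaxation compete with the integral optimum. Their argument rests on four loop invariants. We replace three of them with one observation: if the search tree is read as a decision tree, every internal node is the place where its own LP solution stops. This gives a complete proof in a few lines, and the same lines prove the stronger mixed integer form of the theorem. We also give a direct proof of their description of the vertices of the local polytope.
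\end{abstract}

\section{Introduction}

MAP inference asks for the most probable joint state of the variables in a graphical model.

In an Ising model on a graph $G=(V,E)$, the probability of $x\in\{0,1\}^V$ is proportional to $\exp(\sum_i\theta_ix_i+\sum_{ij}W_{ij}x_ix_j)$. Writing $q_i$ for $x_i$ and $q_{ij}$ for $x_ix_j$ leads to the linear program
\begin{equation}\label{local}
\begin{aligned}
\max_{q\in\mathbb{R}^{V\cup E}}\quad&\sum_{i\in V}\theta_iq_i+\sum_{ij\in E}W_{ij}q_{ij}\\
\text{s.t.}\quad&0\le q_i\le1&&\forall i\in V\\
&\max\{0,q_i+q_j-1\}\le q_{ij}\le\min\{q_i,q_j\}&&\forall ij\in E.
\end{aligned}
\end{equation}
Its feasible region is the \textit{local polytope}, whose integral points are the states of the model. An LP solver can miss the MAP state by returning a fractional vertex that is at least as good. Such a vertex is called \textbf{confounding}.

The main theorem of Lindgren, Dimakis, and Klivans \cite{ldk} says that, in any 0-1 program, each confounding vertex costs branch-and-bound at most two LP calls. This note gives a simpler proof. References to \cite{ldk} are to its March 2017 version.

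\medskip
\noindent\textbf{Our contributions:}
\begin{itemize}
\item We prove the main theorem by letting each confounding vertex travel down the search tree until it stops. The stopping places include all internal nodes, which gives the bound. The route of a vertex depends only on which of its coordinates are $0$, $1$, or fractional. So the same argument gives the mixed integer bound, which is stated in \cite{ldk} after an informal explanation.

\item We show that two conventions in the statement are necessary: the root LP is counted separately, and a fractional vertex tied with the optimum counts as confounding. The wording in \cite{ldk} counts only strictly better vertices. That version fails for arbitrary tie-breaking, and we prove it when ties favor integral points.

\item We reprove the characterization of the vertices of the local polytope. One computation with a $2\times2$ table replaces the four lemmas used in \cite{ldk}. It also proves the half-integrality theorem that is quoted there.
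\end{itemize}

\section{Background and Related Work}

Branch-and-bound goes back to Land and Doig \cite{land}. A guarantee in terms of the number of confounding vertices was obtained for LP decoding by Dimakis, Gohari, and Wainwright \cite{dgw}. For general polytopes, Angulo, Ahmed, Dey, and Kaibel \cite{angulo} showed how to optimize while excluding a constant number of vertices.

The closest work is \cite{ldk}, which contains the only earlier proof of the theorem that we know. It lists four invariants: each step discards a fractional vertex, the live branches partition the integral vertices, they share no fractional vertex, and branching creates no fractional vertex. The last is justified through active constraints. The other three, and the deduction of the bound, are left to the reader.

Dey, Dubey, and Molinaro \cite[Section~3]{ddm} bound the same tree by a different quantity. They charge its internal nodes to near-optimal binary vectors, and use common ancestors to show that each vector is charged at most $n$ times. They also record the standard fact, reproved below, that best-first search never branches below the optimal value. Reading a search tree as a decision tree is likewise a standard device. Our use of it is to run the tree on \textit{fractional} inputs.

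Half-integrality of the local polytope is due to Padberg \cite{padberg}, and Weller, Rowland, and Sontag \cite{wrs} gave another proof. Our perturbation argument is in the style of the classical analysis of the fractional stable set polytope \cite{nt}. Its last step is Harary's criterion for balance in a signed graph \cite{harary}.

\section{Integer Programming with Few Confounding Vertices}

Consider a feasible 0-1 program and its relaxation $P$:
\[
\max\{c^Tx : x\in P\cap\{0,1\}^n\},\qquad P=\{x\in[0,1]^n: Ax\le b\}.
\]
A call to the LP solver returns an optimal vertex of the region it is given, or reports that the region is empty.

\begin{definition}
Let $x^*$ be an optimal integral solution. A vertex $v$ of $P$ is \textit{confounding} if it is fractional and $c^Tv\ge c^Tx^*$.
\end{definition}

Algorithm~\ref{bb} is the algorithm of \cite{ldk}, written in terms of its tree. Every choice that it leaves open may be made arbitrarily.

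\begin{algorithm}[ht]
\begin{algorithmic}
\STATE start a tree with root $P$ and solve the LP over $P$
\LOOP
\STATE select a nonempty leaf $Q$ whose LP solution $v$ has the largest value
\IF{$v$ is integral}
\STATE return $v$
\ENDIF
\STATE choose $i$ with $0<v_i<1$
\STATE \textit{split} $Q$ on $i$: give it the children $Q\cap\{x_i=0\}$ and $Q\cap\{x_i=1\}$
\STATE solve the LP over each child
\ENDLOOP
\end{algorithmic}
\caption{Best-First Branch and Bound}
\label{bb}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{ldk}}]\label{main}
If $P$ has $M$ confounding vertices, then Algorithm~\ref{bb} returns an optimal integral solution after at most $M$ splits. It therefore makes at most $2M$ LP calls after the one at the root.
\end{theorem}

For rational data each call takes polynomial time, so the total time is polynomial in $M$ and the input size.

The theorem has a stronger form, which allows continuous variables $z$. Let
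\[
P=\{(x,z):Ax+Bz\le b,\ 0\le x\le1\},
\]
with objective $c^Tx+d^Tz$. Assume that $P$ has a vertex and that the objective is bounded above on $P$, so that every nonempty node has an optimal vertex. The words integral and fractional now refer to $x$ alone. The \textit{pattern} of a point $(x,z)$ is obtained from $x$ by replacing each fractional entry with $\frac12$. Write $S(V_C)$ for the set of patterns of confounding vertices.

\begin{theorem}[{\cite[Theorem~2]{ldk}}]\label{mixed}
On a feasible mixed 0-1 program, Algorithm~\ref{bb} returns an optimal solution with at most $2|S(V_C)|$ LP calls after the one at the root.
\end{theorem}

For a graphical model, take $x$ to be the singleton marginals of the local polytope and $z$ the factor marginals. An integral $x$ selects one state and forces $z$ to describe that same state. Hence we obtain the following.

\begin{corollary}
For any finite alphabets and factors of any order, Algorithm~\ref{bb} finds a MAP state with at most $2|S(V_C)|$ LP calls after the one at the root.
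\end{corollary}

\subsection{Proof of Theorems \ref{main} and \ref{mixed}}

As in \cite{ldk}, we use that a vertex $v$ of a node $Q$ is a vertex of $P$. Indeed, if $v$ is the midpoint of two points of $P$, both agree with $v$ on every $x_i$ that $Q$ fixes to $0$ or $1$. Both therefore lie in $Q$, and so equal $v$.

\begin{proof}[Proof of Theorem~\ref{main}]
Send a point $y\in P$ down the current tree from the root. At a node split on $i$, it moves to the child with $x_i=y_i$, or \textit{stops} if $y_i$ is fractional. It also stops on reaching a leaf. Thus $y$ visits exactly the nodes that contain it.

Being integral, $x^*$ always reaches a leaf. So the selected leaf $Q$ has a solution $v$ with $c^Tv\ge c^Tx^*$. If $v$ is integral, it is optimal. Otherwise $v$ is confounding, and $Q$ is split on a coordinate where $v$ is fractional, so from then on $v$ stops at $Q$. Every split node is thus the stopping place of one of the $M$ confounding vertices, and there can be at most $M$ splits.
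\end{proof}

\begin{proof}[Proof of Theorem~\ref{mixed}]
The same proof applies with the objective $c^Tx+d^Tz$, and points with the same pattern stop at the same node.
\end{proof}

The outline in \cite{ldk} is itself short and relies on the same geometry, so the simplification is confined to the counting. We do not track which vertices survive from one iteration to the next, or compare the contents of different branches. It is enough that $M$ points have at most $M$ stopping places.

\subsection{Ties and the Root Call}

This subsection explains the conventions in the statement. It is not needed for the proof.

Let $P=\{x\ge0:\sum_ix_i\le\frac12\}$, with vertices $0,\frac12e_1,\dots,\frac12e_n$. A split on $i$ produces one empty child and one child that keeps every vertex of its parent except $\frac12e_i$. For $c=(1,\dots,1)$ we have $M=n$, and the algorithm makes exactly $2M+1$ calls in all. So the bound is attained, and the root call cannot be included in the $2M$.

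For $c=0$ the solver may give the same answers, although no vertex is strictly better than $x^*$. So tied vertices must be counted. A different algorithm would not help: when $c=0$, no feasible 0-1 program has a strictly better vertex. A polynomial-time guarantee in terms of the strict count would therefore solve satisfiability.

The strict count is correct if there are no tied fractional vertices, since it then equals $M$. It is also correct if \textit{ties favor integral points}. By this we mean that the solver returns an integral optimum whenever its LP has one, and that a best leaf with an integral solution is selected whenever there is one. Suppose that under this rule the selected $v$ has $c^Tv=c^Tx^*$. Then $x^*$ is optimal in its own leaf. That leaf is a best leaf with an integral solution, so $v$ is integral. Hence every split is caused by a strictly better vertex, and both proofs hold with only those vertices counted.

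For Ising models the rule takes polynomial time, by an idea from roof duality \cite{hhs}. Fix an optimal dual solution at a node. By complementary slackness, a feasible point is optimal exactly when all constraints with nonzero multipliers are tight. Integral points of \eqref{local} satisfy $q_{ij}=q_iq_j$, so each of these conditions, and each branching equation, involves at most two binary variables. Finding an integral optimum of the node's LP is thus an instance of 2-SAT.

\section{Vertices of the Local Polytope}

We now turn to the structural theorem of \cite{ldk}. For a feasible point $q$ of \eqref{local}, let $G_F$ be the subgraph of $G$ induced by the nodes with $0<q_i<1$. Call $q$ \textit{half-integral} if all its coordinates lie in $\{0,\frac12,1\}$. A cycle of $G_F$ is \textit{frustrated} if $q_{ij}=0$ on an odd number of its edges.

\begin{theorem}[{\cite[Theorem~6]{ldk}}]\label{vertices}
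A point $q$ of the local polytope is a vertex exactly when it is half-integral and each connected component of $G_F$ has a frustrated cycle.
\end{theorem}

\subsection{Proof of Theorem \ref{vertices}}

The constraints on an edge $ij$ say that the table
\[
T_{ij}=\begin{pmatrix}q_{ij}&q_i-q_{ij}\\ q_j-q_{ij}&1-q_i-q_j+q_{ij}\end{pmatrix}
\]
is nonnegative. Its row sums are $q_i,1-q_i$ and its column sums are $q_j,1-q_j$.

The point $q$ is a vertex if and only if $\delta=0$ is the only direction along which all its tight constraints stay tight. Such a direction has $\delta_i=0$ at integral nodes and satisfies one equation for each zero entry of a table.

If an edge $ij$ has an integral endpoint, say $i$, then a row of $T_{ij}$ vanishes and the equations of the edge reduce to $\delta_{ij}=q_i\delta_j$. If both endpoints are fractional, no row or column vanishes, so $T_{ij}$ has at most two zeros. With no zero, $\delta_{ij}$ is free. A single zero only determines $\delta_{ij}$ from $\delta_i$ and $\delta_j$. Two zeros fill a diagonal. They determine $\delta_{ij}$ and impose one further equation:
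\begin{equation}\label{signs}
\begin{aligned}
\delta_i&=\delta_j&&\text{if }q_i=q_j=q_{ij},\\
\delta_i&=-\delta_j&&\text{if }q_i+q_j=1\text{ and }q_{ij}=0.
\end{aligned}
\end{equation}
So $q$ is a vertex if and only if every table has a zero and the system \eqref{signs} on $G_F$ has only the zero solution.

The choice $\delta_i=q_i-\frac12$ always solves \eqref{signs}. At a vertex, therefore, every fractional $q_i$ equals $\frac12$. A zero in $T_{ij}$ gives $q_{ij}\in\{0,q_i,q_j,q_i+q_j-1\}$, so every vertex is half-integral.

Now let $q$ be any half-integral point of the polytope. The entries of each table are nonnegative multiples of $\frac12$ with sum $1$, so at least two vanish. Every edge of $G_F$ thus appears in \eqref{signs}, with a minus sign exactly when $q_{ij}=0$.

If a component has a frustrated cycle, going around it gives $\delta_i=-\delta_i$, and by connectivity $\delta$ vanishes on that component. If a component has none, set $\delta_i=1$ at one of its nodes, extend by \eqref{signs} along a spanning tree, and put $\delta=0$ on the other components. Each remaining edge of the component closes a cycle with an even number of minus signs, so its equation holds too. Hence \eqref{signs} has only the zero solution exactly when every component has a frustrated cycle. \qed

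\end{document}
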